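# Stable Polynomial Systems Mix at a Rate That Depends Only on the Model Class

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finite-time estimates in system identification are often expressed through the β-mixing coefficients of the data, which depend on the unknown system. In this paper it is shown that, for stable polynomial systems, these coefficients can be bounded *in advance*. A contraction of rate $\rho$, with $d$ states, $m$ bounded i.i.d. inputs and degree $r$, has total variation mixing time at most $C(d,m,r)(1-\rho)^{-1}\log(B/(1-\rho))$, where $B$ measures the regularity of the noise density. No controllability is assumed, and the bound does not deteriorate as controllability is lost. The dependence on $\rho$ is optimal.

A second bound is explicit in the dimension. For fixed degree and stability constants, it is exponential in a polynomial of $d$ and $m$, and an example shows that exponential growth in $d$ is unavoidable. Uniform mixing is also proved for compact analytic model classes, and is shown to fail for $C^\infty$ classes. The resulting identification bounds involve only the constants that define the class. The main tool is a quantitative nonlinear version of the Cayley–Hamilton theorem.

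## 1 Introduction

The purpose of a finite-time theory of identification is to say, before an experiment is run, how much data will be needed. Statistical learning theory answers this question once the rate at which the data mixes is known. For data produced by a stable system driven by noise, one is thus led to three increasingly demanding questions.

1. Is the data β-mixing?
2. Is there one rate of mixing that is valid for *every* system in a given class?
3. How does this rate depend on the order, the degree and the stability margin that define the class?

Vidyasagar and Karandikar [18] sought finite-time estimates governed by the model class alone. Replying to the objection of Campi and Weyer [4] that the outputs of dynamical systems need not be β-mixing, they answered Question 1 affirmatively for smooth stable systems under two further hypotheses:

- the system is forward accessible from the origin, and
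- it is locally controllable to the origin.

Controllability is also the basis of later results such as Shirikyan's [17]. The closest earlier work is that of Mokkadem [12], extended by Boussama, Fuchs and Stelzer [2]. They treat polynomial and semi-polynomial chains on the algebraic variety of reachable states, and so allow degenerate noise, which may also be unbounded. Their theorems concern one system at a time and do not estimate the rate.

An answer to Question 1 does not yield a sample size, because the rate belongs to the system being identified. Computable rates [1] and rates uniform over families [6] are available when a common minorization condition is supplied. But a natural model class contains systems arbitrarily close to losing controllability, and the dimension of the reachable set jumps from one member to another. Lower bounds on a controllability Gramian are therefore unavailable. A related difficulty occurs in approaches that avoid mixing: the excitation constants of Musavi et al. [13] for analytic systems are shown to exist, but are not estimated.

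The present paper answers Question 2 for polynomial and analytic classes with bounded noise, and gives upper and lower bounds for Question 3. The idea comes from the linear case. For a stable pair $(F,G)$ of order $d$, the Cayley–Hamilton theorem shows that the columns of $F^nG$ decay *relative to* the matrix $[G,FG,\dots,F^{d-1}G]$, however ill-conditioned that matrix is. We prove the corresponding statement for the minors of the input-to-state Jacobian of a nonlinear system. Total variation estimates involve only ratios of these minors, so the conditioning cancels.

Several ingredients have precedents. Increasing chains of reachable varieties are used in [12]. Bounding a family of functions through the ideal generated by its coefficients is Bautin's method; see [5, 16]. The condition on arcs in Lemma 2 is the valuative criterion for integral closure [8]. Using the largest minor as a unit of size is familiar from [14], and Lemma 4 is an integration by parts of Malliavin type.

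## 2 System Identification with No Controllability Assumptions

### 2.1 Preliminaries

Throughout, $|\cdot|$ is the maximum norm. For matrices $\|\cdot\|$ is the induced norm, and for probability measures $\|\mu-\nu\|=\sup_E|\mu(E)-\nu(E)|$. The letter $c$ denotes positive absolute constants, and $C$ denotes positive constants depending only on $d,m,r$. Both may change from line to line.

The data is generated by
$$x_{t+1}=f(x_t,w_t),\qquad x_t\in\mathbb R^d,\quad w_t\in Q:=[-1,1]^m, \tag{2.1}$$
where $f$ is continuous, $f(0,0)=0$, and $\{w_t\}$ is i.i.d. It is convenient to index inputs by their *lag*. Put $X_0(x)=x$ and
$$X_n(x;u_1,\dots,u_n):=f\big(X_{n-1}(x;u_2,\dots,u_n),u_1\big).$$
Write $X_n(u)$ for $X_n(0;u)$, and note that $X_{n+1}(u,0)=X_n(u)$.

We suppose that $X_n(u_1,\dots,u_n)$ converges uniformly on $Q^{\mathbb N}$. Under the assumptions of Section 4 this holds because $\partial X_n/\partial u_n$ decays geometrically. The limit, evaluated at $(w_{t-1},w_{t-2},\dots)$, is a stationary solution of (2.1), with marginal law $\pi$. It takes values in the compact invariant set
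$$\mathcal R:=\overline{\textstyle\bigcup_n X_n(Q^n)}.$$

Let $P$ be the transition kernel, and define the *mixing time* $T$ by
$$\omega(n):=\sup_{x,x'\in\mathcal R}\|P^n(x,\cdot)-P^n(x',\cdot)\|,\qquad T:=\inf\{n\ge1:\omega(n)\le 1/2\}.$$
The β-mixing coefficient $\beta(n)$ of the stationary chain is the distance between the law of $(x_0,x_n)$ and $\pi\times\pi$. Since $\omega$ is submultiplicative,
$$\beta(n)\le\omega(n)\le 2^{-\lfloor n/T\rfloor}. \tag{2.2}$$

### 2.2 System Identification: Problem Formulation

The observation $z_t$ is an arbitrary measurable function of $(x_t,w_t,\nu_t)$, where $x_t$ is the stationary solution and $\{\nu_t\}$ is an independent i.i.d. measurement noise. Thus the state may be hidden, the measurements quantized, and the data collected in closed loop.

A model $\theta\in\Theta$ incurs a loss $g_\theta(z_t,z_{t-1},\dots)\in[0,1]$. Let $J(\theta)$ be the expected loss, $J^*$ its infimum, and $\hat J_t(\theta)$ the average loss over times $1,\dots,t$. The usual measurability conditions are understood.

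**Problem (A Priori Estimates):** Bound $\sup_\theta|\hat J_t(\theta)-J(\theta)|$, given only a class to which the unknown $f$ belongs.

## 3 Uniform Convergence of Empirical Means

In this section the problem is reduced to bounding $T$. The argument is standard blocking; compare [19].

**Theorem 1** *Suppose each $g_\theta$ is uniformly within $\mu_k$ of a $[0,1]$-valued function of $(z_t,\dots,z_{t-k+1})$, and that these functions form a class of P-dimension at most $v$, where $v\ge1$. Let $\bar T\ge T$ be an integer, let $0<\alpha<1$, and put $a:=k+\bar T\lceil\log_2(2t/\alpha)\rceil$. Then, with probability at least $1-\alpha$,*
$$\sup_{\theta}|\hat J_t(\theta)-J(\theta)|\le 2\mu_k+c\sqrt{\frac{a\,(v+\log(2a/\alpha))}{t}}. \tag{3.1}$$

**Remark:** If $\theta_t$ minimizes $\hat J_t$, then $J(\theta_t)-J^*$ is at most twice the left side. Bounds on $v$ for polynomial models are given in [18].

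**Proof:** We may assume $t\ge a$. Passing to the truncated losses costs $2\mu_k$. Split $\{1,\dots,t\}$ into residue classes modulo $a$, each having at least $t/(2a)$ elements.

Given all the noise up to time $s-a$, the law of $(z_s,\dots,z_{s-k+1})$ is within $\omega(a-k)\le\alpha/(2t)$ of its stationary law. Hence the windows in a class of size $n$ have a joint law within $n\alpha/(2t)$ of the product law. For $n$ independent samples, the uniform deviation is at most $c\sqrt{(v+\log(1/\alpha'))/n}$ with probability $1-\alpha'$ [10]. Take $\alpha'=\alpha/(2a)$ and sum the failure probabilities over the classes. ■

## 4 A Uniform Mixing Result

In this section we state the bounds on $T$. The assumptions are as follows.

**A1.** The map $f$ is polynomial of total degree at most $r$, and $f(0,0)=0$. It has at most $l$ nonzero coefficients. In each component, their absolute values sum to at most $A$. Here $r\ge2$, $l\ge1$ and $A\ge2$.

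**A2.** There are $M\ge1$ and $0\le\rho<1$ such that every trajectory with $x_0=0$ and inputs in $Q$ satisfies $|x_t|\le1$ and
$$\|D_xf(x_{t-1},w_{t-1})\cdots D_xf(x_s,w_s)\|\le M\rho^{t-s},\qquad 0\le s<t.$$

**A3.** There is $B\ge2$ such that the noise has a density $\phi\le B$, vanishing outside $Q$, with $\int|\phi(w+h)-\phi(w)|\,dw\le B|h|$ for every $h$ parallel to a coordinate axis.

Uniform and truncated Gaussian densities satisfy A3. The support of $\phi$ need not be connected or contain the origin. By continuity, A2 extends to trajectories starting in $\mathcal R$.

The following is the main theorem.

**Theorem 2** *Suppose A1–A3 hold, and put $\kappa:=r^2AM/(1-\rho)$. Then*
$$T\le C(d,m,r)\,\frac{\log(\kappa B)}{1-\rho}. \tag{4.1}$$
*Moreover, with an absolute constant $c$,*
$$T\le (m\,l\,r^d)^{cl}\,e^{c\kappa^2}\log B. \tag{4.2}$$

**Remark:** Neither bound involves a lower bound on any coefficient or Gramian. Suppose, for example, that every $f(\cdot,w)$ is a $\rho$-contraction of the unit ball of some fixed norm into itself. In an Auerbach basis this ball lies between the $\ell_1$ ball and the cube. Hence $M\le d$ and $A\le C$, and (4.1) becomes the bound in the abstract. Substituting either estimate in (3.1) solves the problem of Section 2.2.

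The next result covers, for instance, uniformly stable recurrent networks with $\tanh$ activations. Its hypotheses are an analytic version of the compactness and uniform stability conditions of Ljung [11].

**Theorem 3** *Let $\Xi\subset\mathbb R^l$ be compact, and let $f_\xi(x,w)$ be jointly real analytic near $\Xi\times[-1,1]^d\times Q$. Suppose that, for all $\xi\in\Xi$, $f_\xi(0,0)=0$ and A2 holds with the same $M,\rho$. Then $T$ is bounded uniformly over $\xi\in\Xi$ and over all densities satisfying A3 with a given $B$.*

These theorems are proved in Sections 5 and 6. Their sharpness is discussed in Section 7.

## 5 Bounds on the Controllability Minors

In this section it is shown that the influence of old inputs decays *relative to* that of the last $d$ inputs. A *minor of $X_n$* means a $d\times d$ minor of the Jacobian of $X_n$ with respect to its inputs.

### 5.1 A Nonlinear Cayley–Hamilton Theorem

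We first let the coefficients of the system depend on a parameter $s$. Let $\mathbb K=\mathbb C((s))$. For a polynomial over $\mathbb K$, let $\operatorname{ord}$ be the least order in $s$ of its coefficients, with $\operatorname{ord}0=\infty$.

**Lemma 1** *Let $F(x,u)$ be a polynomial system with $d$ states, coefficients in $\mathbb C[[s]]$, and $F(0,0)=0$. Let $o_n$ be the least order of a minor of $X_n(u)$. Then $o_n=o_d$ for all $n\ge d$.*

**Remark:** Thus, along any curve of systems, the minors involving old inputs vanish at least as fast as the largest minor of the $d$-step map.

**Proof:** For $p\in\mathbb K[x]$ put $v_n(p):=\operatorname{ord}p(X_n)$. This is nonincreasing in $n$ and is at least $\operatorname{ord}p$. Let $\mathcal A$ be the algebra of those $p$ with $v_n(p)\ge0$ for all $n$, and define
$$\varphi_n:\mathcal A\to\mathbb C[u_1,\dots,u_n],\qquad \varphi_n(p):=p(X_n)|_{s=0}.$$
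The kernels $\mathfrak p_0\supseteq\mathfrak p_1\supseteq\cdots$ are prime ideals.

Write $p(F(x,u))=\sum_\alpha p_\alpha(x)u^\alpha$. Then $v_{n+1}(p)=\min_\alpha v_n(p_\alpha)$. So for $p\in\mathcal A$ all $p_\alpha$ lie in $\mathcal A$, and $p\in\mathfrak p_{n+1}$ if and only if all $p_\alpha\in\mathfrak p_n$. It follows that $\mathfrak p_n=\mathfrak p_{n+1}$ implies $\mathfrak p_{n+1}=\mathfrak p_{n+2}$.

The function $\operatorname{ord}$ extends to a valuation on $\mathbb K(u_1,\dots,u_n)$, with residue field $\mathbb C(u_1,\dots,u_n)$. For subfields $E\subseteq E'$, the residue fields satisfy
$$\operatorname{trdeg}(\bar E'/\bar E)\le\operatorname{trdeg}(E'/E). \tag{5.1}$$
Indeed, an algebraic relation can be divided by its coefficient of least order and then reduced.

Apply (5.1) to $\mathbb K\subseteq E_n:=\mathbb K(X_n)$. It shows that the domain $\varphi_n(\mathcal A)$ has transcendence degree at most $d$ over $\mathbb C$. A quotient of such a domain by a nonzero prime has strictly smaller transcendence degree. The chain of kernels therefore has at most $d$ strict steps, and $\mathfrak p_n=\mathfrak p_d$ for all $n\ge d$.

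If $a=\min_nv_n(p)$ is finite, then $s^{-a}p$ belongs to $\mathcal A$ and lies outside some $\mathfrak p_n$, hence outside $\mathfrak p_d$. Consequently
$$v_n=v_d\qquad(n\ge d). \tag{5.2}$$
The same normalization shows that, for $n\ge d$, $\bar E_n$ is the fraction field of $\varphi_n(\mathcal A)$.

Now fix $n\ge d$. Since $o_n\le o_d$, we may assume that $o_n$ is finite. Then $E_n$ has transcendence degree $d$ over $\mathbb K$. Applying (5.1) to $E_n\subseteq\mathbb K(u_1,\dots,u_n)$ gives $\operatorname{trdeg}(\bar E_n/\mathbb C)\ge d$.

Choose $\mathbf p=(p_1,\dots,p_d)\in\mathcal A^d$ whose images under $\varphi_n$ are algebraically independent. Their images under $\varphi_d$ are also independent, since the kernels agree. By the Jacobian criterion, for $k=d$ and $k=n$ the least order of a minor of $\mathbf p\circ X_k$ is zero. The chain rule gives $v_k(\det D\mathbf p)+o_k=0$, and (5.2) completes the proof. ■

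### 5.2 A Division Estimate

The next lemma turns orders of vanishing into inequalities. Say that $g\in\mathbb C[\xi_1,\dots,\xi_L]$ is *dominated* by polynomials $q_i$ if
$$\operatorname{ord}(g\circ\gamma)\ge\min_i\operatorname{ord}(q_i\circ\gamma)$$
for every holomorphic arc $\gamma(s)$ in $\mathbb C^L$, based at any point. The dominated polynomials form a vector space containing the ideal generated by the $q_i$.

**Lemma 2** *Let $g$ be dominated by finitely many $q_i\in\mathbb Z[\xi_1,\dots,\xi_L]$. Suppose each $q_i$ has degree at most $D$ and sum of absolute coefficients at most $W$, where $D,W\ge1$. If $|\xi^\circ|\le A$, $A\ge2$ and $0<\delta\le1$, then*
$$|g(\xi^\circ)|\le (AW/\delta)^{(2LD)^{cL}}\,\max_i|q_i(\xi^\circ)|\,\sup_{|\xi-\xi^\circ|\le\delta}|g(\xi)|,$$
*where the supremum is over complex $\xi$.*

**Remark:** It is essential below that the constant does not depend on the degree of $g$.

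**Proof:** *Step 1: reduction to $L+1$ polynomials.* If all the $q_i$ are zero, so is $g$. Otherwise, discard linearly dependent ones, leaving $\nu\le(D+1)^L$ of them. The closure $V\subseteq\mathbb P^{\nu-1}$ of the image of $[q_1:\dots:q_\nu]$ has dimension at most $L$ and, by Bézout's theorem, degree at most $D^L$.

The form $\sum_i j^{i-1}y_i$ vanishes at a given projective point for at most $\nu-1$ values of $j$. So, given at most $D^L$ irreducible varieties, some integer $1\le j\le\nu D^L$ gives a form vanishing identically on none of them. Intersecting successively, and using Bézout's theorem to bound the number of components, we obtain $L+1$ such forms with no common zero on $V$.

Replace the $q_i$ by these $L+1$ combinations. The least order along an arc is unchanged, because the leading coefficients of $(q_i\circ\gamma)_i$ define a point of $V$. Both $W$ and $\max|q_i(\xi^\circ)|$ increase by a factor of at most $\nu(\nu D^L)^\nu$, which the asserted bound absorbs.

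Call the new polynomials $q_0,\dots,q_L$, with $|q_0(\xi^\circ)|$ largest. If this value is zero, the constant arc gives $g(\xi^\circ)=0$. Otherwise put
$$y:=(\xi,q_1/q_0,\dots,q_L/q_0)\in\mathbb C^{2L},\qquad h:=g/q_0,\qquad y^\circ:=y(\xi^\circ).$$
Let $Y\subseteq\mathbb C^{2L+1}$ be the closure of the graph $\{(y,h):q_0(\xi)\ne0\}$. It is an irreducible variety of dimension $L$.

On $Y$, the coordinate $h$ is bounded when $y$ is bounded. Otherwise the curve selection lemma would give a holomorphic arc along which all $q_i/q_0$ are bounded and $g/q_0$ has a pole, contrary to domination.

*Step 2: integer relations.* Let $I\subseteq\{1,\dots,2L\}$ have $L$ elements, and define $k$ by $k+1=2(2D(L+1))^L$. Take the $(k+1)^{L+1}$ monomials in $(y_I,q_0)$ of degree at most $k$ in each variable, and multiply them by $q_0^{(L+1)k}$. The results are integer polynomials in $\xi$, of degree at most $2D(L+1)k$, with coefficients of modulus at most $W^{2(L+1)k}$.

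A linear relation among them requires at most $(k+1)^{L+1}/2$ equations. By Siegel's lemma, there is a nontrivial integer relation with coefficients of modulus at most $(k+1)^{L+1}W^{2(L+1)k}$. Cancelling a power of $q_0$, we obtain an identity on $Y$,
$$a_I(y_I)=q_0\,b_I(y_I,q_0), \tag{5.3}$$
in which $a_I$ is a nonzero integer polynomial of degree at most $k$ in each variable. Where $|y-y^\circ|\le1$, we have $|y|\le2A$ and $|q_0|\le W(2A)^D$. Hence, on that set,
$$|b_I|\le H:=(AW)^{(2LD)^{cL}}.$$

*Step 3: choice of radii.* Expand $a_I=\sum_\alpha c_\alpha(y_I-y^\circ_I)^\alpha$. The coefficients of highest total degree are unchanged by translation, so some $|c_\alpha|\ge1$. For $t\in\mathbb R^{2L}$, put
$$R_i:=\delta e^{-t_i},\qquad \psi_I(t):=\max_\alpha\log\big(|c_\alpha|R_I^\alpha\big).$$
On a line parallel to a coordinate axis, the convex function $\psi_I$ has at most $k$ breakpoints.

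Put $\sigma:=\log(2(k+1)^L)$ and $t_*:=4^{L+1}Lk\sigma$. A union bound gives a point $t\in[0,t_*]^{2L}$ such that, for all $I$ and $i\in I$, $\psi_I$ is affine on the segment of half-length $\sigma$ through $t$ in direction $i$.

A term that is maximal at $t$ remains maximal on all these segments. Any other term has a slope differing by at least one in some direction, so it is smaller at $t$ by a factor of at least $e^\sigma$. Therefore
$$|a_I(y_I)|\ge\tfrac12(\delta e^{-t_*})^{Lk}\quad\text{if }|y_i-y_i^\circ|=R_i\text{ for all }i\in I. \tag{5.4}$$

*Step 4: the maximum principle.* By Step 1, the subset of $Y$ on which $|y_i-y^\circ_i|\le R_i$ for all $i$ is compact. Among the maximizers of $|h|$ on this set, choose one that maximizes $\sum|y_i|^2$.

At least $L$ of the constraints are equalities at this point. If not, fixing the corresponding coordinates would leave a variety of positive dimension, and hence a nonconstant holomorphic disc through the point inside the compact set. The maximum principle would force first $h$, and then $y$, to be constant on that disc.

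So (5.3) and (5.4) apply at the maximizer, and give
$$|h(\xi^\circ)|\le 2H(e^{t_*}/\delta)^{Lk}\sup_{|\xi-\xi^\circ|\le\delta}|g|.$$
Since $Lkt_*\le(2LD)^{cL}$, the lemma follows. ■

### 5.3 Fading Memory in Relative Terms

Assume A1–A3. Regard the $l$ coefficients of $f$ as variables $\xi_1,\dots,\xi_l$, put $L:=l+1$, and consider the augmented system
$$F_\xi(x,u):=f_{\xi_1,\dots,\xi_l}(x,w)+\xi_Lw',\qquad u=(w,w')\in U:=[-1,1]^{m'},\quad m':=m+d.$$
The extra noise $w'$ is uniform and independent of $w$. Let $\xi^\tau$ consist of the true coefficients followed by $\xi_L=\tau$. Our estimates will be independent of $\tau>0$, and we shall finally let $\tau\to0$.

Until the end of Section 6, $X_n$ refers to the augmented system, while $\mathcal R$ still refers to $f$. Let $U_\varepsilon$ be the set of complex vectors within $\varepsilon$ of $U$. With a sufficiently large absolute constant $c_0$, put
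$$\lambda:=\frac{1+\rho}2,\qquad G:=\frac M{1-\rho},\qquad b:=c_0r^2A,\qquad\delta:=(3Gb)^{-2}.$$
Thus $1/\delta=9c_0^2\kappa^2$.

**Lemma 3** *Let $0<\varepsilon\le\delta$. Suppose $|\xi-\xi^0|\le2\varepsilon/L$, the inputs lie in $U_\varepsilon$, and the initial state is within $\varepsilon$ of $\mathcal R$; all of these may be complex. Then the trajectory stays within $3Gb\varepsilon$ of $\mathcal R$. The derivative of $X_n$ with respect to an input coordinate of lag $j$ has norm at most $2Mb\lambda^j$.*

**Proof:** Compare with the trajectory of $f$ that starts at a nearest point of $\mathcal R$ and uses the nearest admissible real inputs. Let $\zeta_t$ be the difference, and let $A_t$ be the state Jacobian along the latter trajectory. As long as $|\zeta_t|\le1/r$, Taylor's formula gives
$$|\zeta_{t+1}-A_t\zeta_t|\le b(|\zeta_t|^2+\varepsilon).$$
Under the same condition, the two state Jacobians differ by at most $b(|\zeta_t|+\varepsilon)$, and the input Jacobian has norm at most $b$. By A2 and induction,
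$$|\zeta_t|\le M\varepsilon+Gb\big((3Gb\varepsilon)^2+\varepsilon\big)\le3Gb\varepsilon\le1/r.$$
The state Jacobians thus differ by at most $4Gb^2\varepsilon\le(1-\rho)/(2M)$. Expanding a product of $j-1$ perturbed Jacobians bounds it by $M(\rho+(1-\rho)/2)^{j-1}\le2M\lambda^j$. ■

Fix $0<\tau\le\delta/L$ and $\xi=\xi^\tau$. Let $S$ be the largest modulus of a minor of $X_d$ on $U^d$. Then $S\ge\tau^d>0$.

**Proposition 1** *Put $K:=(m\,l\,r^d)^{cl}\log\kappa$, with $c$ sufficiently large. Let $n\ge d$, and let $\Gamma$ be a minor of $X_n$ whose oldest column has lag $j$. Let $\partial$ denote differentiation in an input coordinate of lag $i$. Then*
$$|\Gamma|\le e^KS\lambda^j\ \text{ on }U_\delta^n,\qquad|\partial\Gamma|\le e^KS\lambda^{\max(i,j)}\ \text{ on }U^n. \tag{5.5}$$

**Proof:** Let $\{q_\alpha\}\subset\mathbb Z[\xi]$ be the coefficients of the minors of $X_d$, viewed as polynomials in the inputs. Each component of $X_d$ has degree at most $r^d$ in $\xi$, degree at most $r^d$ in the inputs, and coefficient sum at most $L^{r^d}$. Thus we may take
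$$D=dr^d,\qquad W=d!\,\big(r^dL^{r^d}\big)^d.$$

We also have $|q_\alpha(\xi^\tau)|\le5^DS$. To see this, let $p$ have degree at most $D$ and be bounded by $S$ on the real cube. For $|z|\le1$, Bernstein's growth inequality applied to $t\mapsto p((\operatorname{Re}z+t\operatorname{Im}z)/2)$ gives $|p(z/2)|\le(1+\sqrt2)^DS$. Cauchy's estimate then bounds the coefficients.

By Lemma 1, every coefficient of $\Gamma$ is dominated by the $q_\alpha$. At fixed inputs, $\Gamma$ and $\partial\Gamma$ are linear combinations of these coefficients, so they are dominated too.

On the polydisc $|\xi-\xi^\tau|\le\delta/L$, Lemma 3 gives $|\Gamma|\le d!(2Mb)^d\lambda^j$. At real inputs, a second derivative of $X_n$ involving lags $i,i'$ is at most $2Mb\lambda^{\max(i,i')}/\delta$, by Cauchy's estimate applied to the column of larger lag. Hence
$$|\partial\Gamma|\le d\cdot d!\,(2Mb)^d\lambda^{\max(i,j)}/\delta.$$
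Lemma 2, with radius $\delta/L$, now gives (5.5). ■

## 6 Mixing Properties of Stable Systems

In this section Theorems 2 and 3 are deduced from (5.5).

Choose a set $I$ of $d$ input coordinates, of lags at most $d$, and a point $u^*\in U^d$ at which the corresponding minor has modulus $S$. For an input history of any length at least $d$, let $\Delta$ denote the minor with columns $I$.

We may assume $e^K\ge8m'/(1-\rho)$. Then
$$\sum_{i>n}2m'e^K\lambda^i\le\varepsilon_n:=\tfrac12e^{2K}\lambda^n. \tag{6.1}$$
By (5.5), changing real inputs at lags beyond $n$ changes $\Delta$ by at most $\varepsilon_nS$. Put $n_0:=d+\lceil4K/(1-\rho)\rceil$ and $u^\circ:=(u^*,0,\dots,0)\in U^{n_0}$. Since $\varepsilon_{n_0}\le1/2$,
$$|\Delta(u^\circ,z)|\ge S/2\quad\text{for every finite history $z$ with entries in }U. \tag{6.2}$$
Below, $X(u,z)$ denotes the state produced by the concatenated history $(u,z)$.

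**Lemma 4** *Let $u=(u_1,\dots,u_k)$, $k\ge d$, be i.i.d. augmented noise. Let $z,z'$ be fixed histories of equal length such that $(u,z)$ and $(u,z')$ agree up to lag $n\ge k$. Then, for $0<\eta\le1$,*
$$\|\operatorname{Law}X(u,z)-\operatorname{Law}X(u,z')\|\le\Pr\{|\Delta(u,z)|<\eta S\}+36dBe^K\varepsilon_n/\eta^2.$$

**Proof:** We may assume $\varepsilon_n\le\eta/4$, since otherwise the bound exceeds one. Choose a $C^1$ function $\chi_0:\mathbb R\to[0,1]$ that vanishes on $[-\frac12,\frac12]$, equals one outside $(-1,1)$, and has $|\chi_0'|\le3$. Put
$$\chi(u):=\chi_0\big(\Delta(u,z)/(\eta S)\big),\qquad z_s:=z+s(z'-z),\quad 0\le s\le1.$$
On the support of $\chi$ in $U^k$ we have $|\Delta(u,z_s)|\ge\eta S/4$. There, Cramer's rule at $(u,z_s)$ gives
$$\partial_sX=\sum_{a\in I}\frac{\Delta^a}{\Delta}\,\partial_aX,$$
where $\Delta^a$ is obtained by replacing column $a$ with $\partial_sX$.

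The replacement column is a combination of columns of lag greater than $n$, with coefficients of modulus at most $2$. So (5.5) and (6.1) give
$$|\Delta^a|\le\varepsilon_nS,\qquad|\partial_a\Delta^a|\le\varepsilon_nS,\qquad|\partial_a\Delta|\le e^KS.$$
Let $h_a:=\chi\Delta^a/\Delta$, extended by zero. The scale $S$ cancels, and
$$|h_a|\le4\varepsilon_n/\eta,\qquad|\partial_ah_a|\le32e^K\varepsilon_n/\eta^2.$$

By A3 and difference quotients, $|E\,\partial_ag(u)|\le B\sup_{U^k}|g|$ for every $g$ that is $C^1$ near $U^k$. This holds for the uniform coordinates as well. Hence, for smooth $\psi:\mathbb R^d\to[0,1]$,
$$\Big|\frac d{ds}E\big[\chi\,\psi(X(u,z_s))\big]\Big|=\Big|\sum_{a\in I}E\big[h_a\,\partial_a(\psi\circ X)\big]\Big|\le36dBe^K\varepsilon_n/\eta^2.$$
Integrate over $s$, add $E(1-\chi)$, and take the supremum over $\psi$. ■

**Lemma 5** *Suppose $N$ and $\eta\in(0,1]$ have the following property for all sufficiently small $\tau>0$: for every finite history $z$, there is $k\in[d,N]$ with*
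$$\Pr\{|\Delta(u_1,\dots,u_k,z)|<\eta S\}\le1/4. \tag{6.3}$$
*Then the original system has $T\le N+n_1$, where*
$$n_1:=\Big\lceil\frac2{1-\rho}\Big(3K+\log\frac{72dB}{\eta^2}\Big)\Big\rceil.$$

**Proof:** Start two copies of the augmented system at states given by finite histories, padded with zeros to equal length. Drive both by the same noise for $n_1$ steps, and condition on that noise. The resulting histories $z,z'$ agree in their first $n_1$ entries.

Choose $k$ for $z$ as in (6.3). By Lemma 4, the laws after $k$ further steps are within
$$1/4+18dBe^{3K}\lambda^{n_1}/\eta^2\le1/2.$$
Running $N-k$ more steps and averaging over the conditioned noise preserve this bound. Total variation distance is lower semicontinuous under weak convergence. We may therefore let $\tau\to0$, and then pass to arbitrary initial states in $\mathcal R$. ■

It remains to verify (6.3), which we do in two ways.

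**Proof of (4.1):** For $k\ge d$, let $\Delta_k(\xi,x;u_1,\dots,u_k)$ be the minor with columns $I$ of $X_k(x;\cdot)$. Its coefficients, as a polynomial in the inputs, belong to $\mathbb Z[\xi,x]$. By Hilbert's basis theorem, all of these coefficients lie in the ideal generated by those with $k\le N$, for some $N$. Given $d,m,r$, there are only finitely many choices of $I$ and of the monomials of $f$. Hence $N$ and the degrees and coefficient sums of these generators are at most $C$. We may also take $l\le C$, so that $K\le C\log\kappa$.

By Lemma 3, if $\tau$ is small, every state $x^\circ=X(z)$ is within $\delta/2$ of $\mathcal R$. Apply Lemma 2 in the variables $(\xi,x)$, with centre $(\xi^\tau,x^\circ)$ and radius $\delta/L$, to
$$g(\xi,x):=\Delta_{n_0}(\xi,x;u^\circ).$$
This polynomial belongs to the ideal generated over $\mathbb C$. By Lemma 3, it is bounded by $d!(2Mb)^d$ on the polydisc. By (6.2), its modulus at the centre is at least $S/2$.

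Therefore some generator has modulus at least $\kappa^{-C}S$ at the centre. For the corresponding $k\le N$, the polynomial $\Delta(\cdot,z)$ on $U^k$ has degree at most $C$ and maximum modulus at least $\kappa^{-C}S$.

The Remez inequality of Brudnyi and Ganzburg [3] says that, for a nonzero polynomial $p$ of degree at most $D$ on a convex body in $\mathbb R^n$, the set $\{|p|\le\varepsilon\sup|p|\}$ has relative volume at most $4n\varepsilon^{1/D}$. The density of $u$ relative to the uniform law is at most $(2^mB)^N$. So the probability in (6.3) is at most
$$C(2^mB)^N(\eta\kappa^C)^{1/C}.$$
Hence (6.3) holds with $\eta=(\kappa B)^{-C}$ for a suitable $C$, and Lemma 5 gives (4.1). ■

**Proof of (4.2):** This time take $k=N=n_0$. We use Cartan's minimum modulus theorem [9, Chapter I, Theorem 11] in the following form. Suppose $g$ is holomorphic and $|g|\le1$ on the disc of radius $6R$ about $a$, and $|g(a)|\ge e^{-H}$. Then, for $0<\zeta\le1/4$, we have $\log|g|\ge-cH\log(1/\zeta)$ on the disc of radius $R$, outside discs whose diameters sum to at most $\zeta R$.

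For $v\in U^{n_0}$, put
$$g(t):=\frac{\Delta(u^\circ+t(v-u^\circ),z)}{e^KS}.$$
By (5.5), $|g|\le1$ within distance $\delta/2$ of $[0,1]$. By (6.2), $|g(0)|\ge e^{-2K}$.

Take $R=\delta/12$. From a centre $a\in[0,1]$, Cartan's theorem with $\zeta=1/4$ produces a new centre in $[a+R/2,a+R]$, at the cost of multiplying $H$ by an absolute constant. Starting at zero, we cover $[0,1]$ by at most $2/R+1$ intervals $[a,a+R]$. Applying the theorem again at each centre gives
$$\log|g|\ge-Ke^{c/\delta}\log(1/\zeta) \tag{6.4}$$
outside a subset of $[0,1]$ of length at most $3\zeta$.

In polar coordinates about $u^\circ$, the normalized radial density on $U^{n_0}$ is at most $m'n_0$. The set where (6.4) fails thus has relative volume at most $3m'n_0\zeta$. Consequently (6.3) holds with
$$1/\zeta=12m'n_0(2^mB)^{n_0},\qquad\log(1/\eta)=Ke^{c/\delta}\log(1/\zeta).$$
Substituting in Lemma 5, and using the definitions of $K$, $n_0$ and $\delta$, gives (4.2). This completes the proof of Theorem 2. ■

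**Proof of Theorem 3:** By compactness, it suffices to bound $T$ near each point of $\Xi$. Augment the system as before, and let $\xi^0$ be this point followed by $\tau=0$. The proof of Lemma 3 uses only bounds on two derivatives in a complex neighbourhood, so it applies when $b$ is large enough. At fixed inputs, the minors and their input derivatives are therefore holomorphic on one polydisc $\Omega$ about $\xi^0$. They obey the same bounds on $\Omega$ as in the proof of Proposition 1.

In the Noetherian ring of holomorphic germs at $\xi^0$, let $\mathfrak a$ be the ideal generated by all minors evaluated at real histories. Finitely many of these, $g_1,\dots,g_\nu$, generate $\mathfrak a$. Let $N_0\ge d$ bound the lengths of their histories.

Minors at histories in $U_\delta$, and input derivatives of minors, also belong to $\mathfrak a$. Indeed, let $\mathfrak m$ be the maximal ideal. Modulo $\mathfrak a+\mathfrak m^k$, a minor is a holomorphic function of the inputs with values in a finite-dimensional space. It vanishes on the real cube, and hence identically. Krull's theorem gives $\bigcap_k(\mathfrak a+\mathfrak m^k)=\mathfrak a$.

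Cartan's theorem on division with bounds [7, Section II.D] provides a neighbourhood $\Omega'$ of $\xi^0$ and a constant $H$ such that
$$|g|\le H\sup_\Omega|g|\cdot\max_i|g_i|\quad\text{on }\Omega'$$
for every bounded holomorphic $g$ on $\Omega$ whose germ lies in $\mathfrak a$.

At a point $(\xi,\tau)\in\Omega'$ with $\xi\in\Xi$ and $\tau>0$, put $S:=\max_i|g_i|$. This is positive because $\tau^d$ is a minor. Then (5.5) holds with a fixed $K$, and $S$ is attained by a minor at a history of length $N_0$. These are the only properties of the system used in (6.2), Lemmas 4 and 5, and the proof of (4.2). Those arguments, with $N_0$ replacing $d$ as the bound on the lags in $I$, give the required uniform estimate. ■

## 7 Lower Bounds

In this section it is shown that the dependence on $\rho$ in (4.1) is optimal, that exponential dependence on $d$ is necessary, and that smoothness cannot replace analyticity. In each example the noise is uniform on $[-1,1]$.

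**Theorem 4**

*(i) The system $x_{t+1}=\rho x_t+(1-\rho)w_t$ has $T\ge(\frac12-o(1))(1-\rho)^{-1}\log\frac1{1-\rho}$ as $\rho\to1$.*

*(ii) For all $d\ge1$ and $r\ge2$, there is a system satisfying A1–A3 with $m=M=1$, $A=B=2$, $\rho=1/2$ and $l=d+1$, for which $\beta(n)\ge3/4$ whenever $1\le n\le r^{d/2}/100$.*

*(iii) There is a family of scalar contractions of rate $1/4$, bounded in every $C^k$ norm, for which the supremum of $\beta(n)$ is one for every $n$.*

**Remark:** Consider quadratic systems with $m\le d$ and the values of $A,B,M,\rho$ in (ii). By (ii) and (4.2), their worst mixing time lies between $2^{d/2}/100$ and $2^{cd^4}$. With $O(d)$ nonzero coefficients, the upper bound is $2^{O(d^2)}$.

**Proof:** (i) Starting from $\pm1\in\mathcal R$, the state $x_n$ has mean $\pm\rho^n$ and variance at most $(1-\rho)/3$. By Chebyshev's inequality, $\omega(n)>1/2$ whenever $\rho^{2n}>4(1-\rho)/3$.

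(ii) Writing $x^{(0)}_t:=w_t$, take
$$x^{(i)}_{t+1}=\frac{(x^{(i-1)}_t)^r}{4r}\quad(1\le i<d),\qquad x^{(d)}_{t+1}=\frac{x^{(d)}_t}4+\frac{(x_t^{(d-1)})^r}{4r}.$$
The cube is invariant, and the state Jacobian has norm at most $1/2$ on it. With $R:=r^d$, the last coordinate is a positive multiple of
$$Y_t:=\sum_{j\ge0}4^{-j}w_{t-d-j}^R.$$
Put $k:=\lceil\sqrt R\rceil$. We may assume $k\ge100$, and we have $k-2\le R/k\le k$. Consider the event
$$|Y_n-4^{-n}Y_0|\le\varepsilon:=2e^{-12(k-2)}.$$
It holds if the $n$ intervening noise variables all have modulus at most $1-12/k$. Its probability is therefore at least $1-12n/k\ge0.88$.

Now replace $Y_n$ by an independent copy. The event then requires $Y_0$ to lie in an independent interval of length $2\cdot4^n\varepsilon$. With probability at least $1-e^{-3}$, there is a first $j<k$ with $|w_{-d-j}|>1-3/k$. Condition on $j$, on the sign of this variable, and on all the other noise variables. Then $Y_0$ is a monotone function of a variable uniform on $(1-3/k,1]$, with derivative of modulus at least
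$$4^{-k}R(1-3/k)^R\ge Re^{-8k}.$$
Its conditional density is at most $e^{8k}$. Under the product law, the event thus has probability at most
$$e^{-3}+4^{n+1}e^{24-4k}<0.06.$$
Hence $\beta(n)\ge3/4$.

(iii) Let $h(s)=e^{-1/s}$ for $s>0$ and $h(s)=0$ otherwise. For $0<\varepsilon<1$, take
$$x_{t+1}=x_t/4+h(w_t-1+\varepsilon).$$
The event $x_n=4^{-n}x_0$ has probability at least $1-n\varepsilon/2$. Almost surely some past input exceeds $1-\varepsilon$, so $\pi$ has no atoms, and the event has probability zero under $\pi\times\pi$. Let $\varepsilon\to0$. ■

## 8 Conclusions

For stable polynomial systems, the mixing rate in a finite-time identification bound need not be treated as an additional unknown. It is controlled by the order, the degree, the stability constants and the regularity of the noise. For a fixed order and degree, the mixing time exceeds the settling time $(1-\rho)^{-1}$ by at most a logarithmic factor, however nearly uncontrollable the system is. The same estimates can be inserted into other results that assume a known β-mixing rate, such as the limit theorems in [15].

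Several questions remain open. The constant in (4.1) comes from Hilbert's basis theorem and has not been estimated, while the explicit bound (4.2) is exponential in $\kappa^2$. We have not obtained one bound with the advantages of both. There is also a gap between the exponents of $d$ in the upper and lower bounds. Finally, the proofs use bounded inputs, and an extension to unbounded noise would need a substitute for the uniform stability in Lemma 3.
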